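\documentclass[letterpaper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\mcX}{\mathcal{X}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\dJ}{d_J}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Recover the Thresholds, Not the Points:\\
A Short Proof of the Coordinate Budget for Transfer Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transfer operator with infinitely many modes can be compressed without loss to
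finitely many nonlinear coordinates. Kozdoba and Mannor proved that any $m>2d^\ast$
Lipschitz coordinates are enough, where $d^\ast$ is the intrinsic dimension of the
dynamics. Their proof imports the Hunt--Kaloshin embedding theorem for fractal subsets
of Hilbert space.

We give a self-contained proof that uses no embedding theorem. The map is a random sum
of ramp functions, one for each singular function and each rational threshold. Deleting
one ramp leaves a map whose range has volume zero, and the full map lands in that range,
almost surely, exactly when the deleted ramp is off. Every singular function can
therefore be read from the coordinates by an explicit formula. The argument consists of
one volume bound and Fubini's theorem. It also proves more than the original statement,
since it needs only $m>d^\ast$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A reduced model of a stochastic dynamical system replaces the state $x$ by a short vector
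of features $\phi(x)\in\RR^m$. The features have a transfer operator $T_\phi$ of their
own, and one can ask how much of the original operator $T$ survives in it.
\citet{kozdoba2026score} measure this by the Hilbert--Schmidt norm of $T_\phi$. Their
main theorem says that nothing need be lost: if the dynamics has intrinsic dimension
$d^\ast$ and $m>2d^\ast$, then some Lipschitz $\phi$ has
$\norm{T_\phi}_{\HS}=\norm{T}_{\HS}$.

\paragraph{Recovering points.}
As they observe, it is enough that every singular function of $T$ be a function of
$\phi$. They arrange this by making $\phi$ injective on predictive states and inverting
it. The difficulty then lies in ruling out a collision between any two states, and it is
handed to the embedding theorem of \citet{hunt1999regularity}.

\paragraph{Recovering thresholds.}
We recover each singular function $h$ directly, from the answers to the countably many
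questions ``is $h(x)\le q$?'' with $q$ rational. To each question we assign a ramp
function that vanishes exactly when the answer is yes, and we let $\phi$ be the sum of
all the ramps with independent random vector coefficients.

To answer a question, delete its ramp from the sum and let $Z$ be the closure of the range
of what remains. When $m>d^\ast$, the set $Z$ has volume zero. If the answer at $x$ is
yes, the deletion changed nothing, so $\phi(x)\in Z$. If the answer is no, the deleted
term moves $\phi(x)$ by a random vector that is independent of $Z$, so almost surely
$\phi(x)\notin Z$. Thus membership of $\phi(x)$ in $Z$ gives the answer. This one
observation proves the theorem of Kozdoba and Mannor, with $d^\ast$ in place of $2d^\ast$
(\Cref{thm:budget}).

\section{Related Work}
\label{sec:related}

The setting, the theorem for $m>2d^\ast$, and the reduction to singular functions are due
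to \citet{kozdoba2026score}, and theirs is the only earlier proof we know of.
\citet{bittracher2018transition} had applied embedding theorems to transition laws in
order to approximate the dominant modes. The theorem of \citet{hunt1999regularity}, which
extends that of \citet{sauer1991embedology}, is proved by approximating the set by a
finite-dimensional subspace at each scale, building a random linear map from these
subspaces, estimating small-ball probabilities, summing them over covers of the difference
set, and applying the Borel--Cantelli lemma. See \citet{margaris2019embedding} for an
account of the method.

Lighter embedding theorems could serve the same purpose, because the H\"older inverse
that Hunt and Kaloshin obtain is not needed. Injectivity alone goes back to
\citet{mane1981dimension}; see \citet[Chapter~6]{robinson2011dimensions}.
\citet{ledonne2013lipschitz} obtains injective Lipschitz maps on compact metric spaces by
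combining Baire category with a finite-dimensional projection theorem. These routes still
have to exclude collisions between pairs of points and then invert the map.

Closest to our argument are the almost-sure embedding theorems of
\citet{alberti2019lossless} and \citet{baranski2020probabilistic}, for subsets of
$\RR^N$. It is their insight that discarding a null set, through Fubini's theorem, halves
the number of coordinates. The proof of Bara\'nski, Gutman and \'Spiewak fixes a point,
sorts the other points by their distance from it, covers each class by small balls, and
adds up the probabilities of a near collision. The proof below has no sorting by distance,
no small-ball estimate, and no union bound over a cover. It also needs no compactness
argument and no theorem on the measurability of an inverse, since the decoder is written
down.

Two further ingredients are borrowed. Random series with summable weights are used by
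\citet{hunt1999regularity}. That a generic translate avoids a low-dimensional image is the
general-position principle familiar from \citet{whitney1936differentiable}. The step we
have not seen elsewhere is to choose summands that vanish on prescribed sets, and to
recognize each such set from the range of the series with its summand deleted.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{The coupling and its operator.}
Let $X$ and $X'$, the present and the future, be random elements of a measurable space
$\mcX$, with laws $\mu$ and $\mu'$. The transfer operator $T:L^2(\mu')\to L^2(\mu)$ is
$(Tf)(x)=\EE[f(X')\mid X=x]$. For a measurable $\phi:\mcX\to\RR^m$, we write $T_\phi$ for
the transfer operator of the pair $(\phi(X),\phi(X'))$. If the joint law of $(X,X')$ has
density $r$ with respect to $\mu\otimes\mu'$, then
$\chi^2(X;X')=\int r^2\,d(\mu\otimes\mu')-1$.

\paragraph{The singular system.}
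The coupling is called Hilbert--Schmidt when $T$ is. In that case $T$ has a finite or
countable singular value decomposition: for all $g\in L^2(\mu)$ and $f\in L^2(\mu')$,
\begin{equation}
\label{eq:svd}
  \EE\big[g(X)f(X')\big]=\inner{g}{Tf}_\mu
  =\sum_{j\ge0}\sigma_j\,\inner{g}{v_j}_\mu\,\inner{f}{w_j}_{\mu'} .
\end{equation}
Here $\sigma_j>0$, the families $(v_j)$ and $(w_j)$ are orthonormal in $L^2(\mu)$ and
$L^2(\mu')$, and $\norm{T}_{\HS}^2=\sum_j\sigma_j^2<\infty$. The first term is the
constant mode, $\sigma_0=1$ and $v_0=w_0=1$.

\paragraph{The predictive metric and the intrinsic dimension.}
We use the definitions of \citet[Appendix~H]{kozdoba2026score}, who write $\phi_j,\psi_j$
for our $v_j,w_j$. Measurable versions of the singular functions are fixed, and it is part
of the definition that $J(x)=(\sigma_jv_j(x),\sigma_jw_j(x))_{j\ge1}$ is square-summable
at every state. The \emph{predictive metric} is the pseudometric
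\begin{equation}
\label{eq:metric}
  \dJ(x,y)=\norm{J(x)-J(y)}_{\ell^2\oplus\ell^2}.
\end{equation}
In particular, each $\sigma_jv_j$ and each $\sigma_jw_j$ is $1$-Lipschitz. Let $N(\eps)$
be the least number of closed balls of radius $\eps$ that cover $\mcX$. The
\emph{intrinsic dimension} is the upper box dimension
$d^\ast=\limsup_{\eps\to0}\log N(\eps)/\log(1/\eps)$. If $d^\ast<s<m$, then
$N(\eps)\le\eps^{-s}$ for small $\eps$. Hence every $m>d^\ast$ satisfies
\begin{equation}
\label{eq:cover}
  \eps^mN(\eps)\longrightarrow0\qquad\text{as }\eps\to0 .
\end{equation}
Throughout, $\RR^m$ carries the maximum norm $|\cdot|$. Another norm would change only
the Lipschitz constant.

\section{Framework and Results}
\label{sec:results}

\paragraph{The map.}
Let $\mcH$ be a nonempty countable family of measurable $1$-Lipschitz functions
$\mcX\to\RR$. In our application it consists of the functions $\sigma_jv_j$ and
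$\sigma_jw_j$ for $j\ge0$. List the pairs in $\mcH\times\QQ$ as $(h_n,q_n)_{n\ge1}$, draw
$a_1,a_2,\dots$ independently and uniformly from $[0,1]^m$, and set
\begin{equation}
\label{eq:map}
  \phi(x)=\sum_{n\ge1}2^{-n}u_n(x)\,a_n,
  \qquad
  u_n(x)=\min\big\{1,\,(h_n(x)-q_n)_+\big\}.
\end{equation}
The ramp $u_n$ is $1$-Lipschitz, takes values in $[0,1]$, and vanishes exactly where
$h_n\le q_n$. So for every draw the series converges uniformly, and $\phi$ is measurable
and $1$-Lipschitz.

\paragraph{The budget.}
Almost every draw of this map has the property asserted in the next theorem.

\begin{theorem}[More than $d^\ast$ coordinates suffice]
\label{thm:budget}
Let the coupling be Hilbert--Schmidt with $d^\ast<\infty$, and let $m>d^\ast$ be an
integer. There is a measurable map $\phi:\mcX\to\RR^m$, $1$-Lipschitz for $\dJ$, such that
$T_\phi$ has the same nonzero singular values as $T$, with multiplicity, and
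\begin{equation}
\label{eq:main}
  \norm{T_\phi}_{\HS}^2=\norm{T}_{\HS}^2=1+\chi^2(X;X').
\end{equation}
\end{theorem}

Since $2d^\ast\ge d^\ast$, this contains Theorem~4.1 of \citet{kozdoba2026score}, which
asserts \eqref{eq:main} for some Lipschitz $\phi$ whenever $m>2d^\ast$, and in particular
for $m=\lfloor2d^\ast\rfloor+1$. \Cref{sec:lemma} shows that every function in $\mcH$ can
be recovered from $\phi$, and \Cref{sec:proof} deduces the theorem. Those two sections are
the whole proof. \Cref{sec:circle} adds an example showing that $m>d^\ast$ cannot be
relaxed to $m\ge d^\ast$.

\section{Conclusion and Limitations}
\label{sec:conclusion}

The budget theorem concerns the $\sigma$-algebra generated by $\phi$, and it can be proved
by placing countably many sets in that algebra, up to null sets. The dimension is needed
only to make the range of a Lipschitz map negligible. This removes the embedding theorem
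and lowers the guaranteed budget from $\lfloor2d^\ast\rfloor+1$ to
$\lfloor d^\ast\rfloor+1$.

The Hunt--Kaloshin map has further properties that the theorem does not assert. It is
linear in $J$, and it is injective on all of $J(\mcX)$ with a H\"older inverse. We claim
none of these for \eqref{eq:map}, and we claim no stability of our decoder under noise.
Like the earlier construction, ours starts from the singular functions, so it does not
provide a way to learn $\phi$ from data.

\clearpage
\appendix
\section*{Supplementary Material}

\section{The Threshold Lemma}
\label{sec:lemma}

This section does not involve the dynamics. It uses only the covering bound
\eqref{eq:cover} and the construction \eqref{eq:map}.

\begin{lemma}[Threshold recovery]
\label{lem:threshold}
Assume \eqref{eq:cover}, and let $\nu$ be a probability measure on $\mcX$. For almost
every draw $a=(a_n)$, every $h\in\mcH$ agrees $\nu$-almost everywhere with a Borel
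function of the map $\phi$ in \eqref{eq:map}.
\end{lemma}

\begin{proof}
Let $\phi^{(n)}=\sum_{k\ne n}2^{-k}u_ka_k$ be the series with its $n$th term deleted, and
let $Z_n\subseteq\RR^m$ be the closure of $\phi^{(n)}(\mcX)$. Neither depends on $a_n$.

\emph{Each $Z_n$ has volume zero.} The map $\phi^{(n)}$ is $1$-Lipschitz, so its range is
covered by $N(\eps)$ closed cubes of side $2\eps$. Their union is closed, so it also
covers $Z_n$. Its volume is at most $(2\eps)^mN(\eps)$, which tends to $0$.

\emph{$Z_n$ detects the $n$th threshold.} Fix $x$ and $n$. We claim that, almost surely,
\begin{equation}
\label{eq:test}
  h_n(x)\le q_n\quad\Longleftrightarrow\quad\phi(x)\in Z_n .
\end{equation}
Write $\phi(x)=\phi^{(n)}(x)+2^{-n}u_n(x)\,a_n$. If $h_n(x)\le q_n$, then $u_n(x)=0$ and
$\phi(x)=\phi^{(n)}(x)\in Z_n$. Otherwise, condition on $(a_k)_{k\ne n}$. Then $Z_n$ is a
fixed set of volume zero, while $\phi(x)$ is uniform on a cube of side $2^{-n}u_n(x)>0$.
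So $\phi(x)\notin Z_n$ almost surely.

\emph{Exchanging $x$ and $a$.} Since $\mcX$ has finite $\eps$-covers, it has a countable
dense subset $D$. The condition $\phi(x)\in Z_n$ reads
$\inf_{z\in D}|\phi(x)-\phi^{(n)}(z)|=0$, so it is jointly measurable in $(a,x)$. By
Fubini's theorem, for almost every $a$ there is a set of full $\nu$-measure on which
\eqref{eq:test} holds for all $n$.

\emph{Decoding.} A real number is the infimum of the rationals at or above it. So for $x$
in that set and every $h\in\mcH$,
\begin{equation*}
  h(x)=\rho_h(\phi(x)),
  \qquad\text{where}\qquad
  \rho_h(y)=\inf\{\,q_n : h_n=h,\ y\in Z_n\,\}.
\end{equation*}
The function $\rho_h$ is Borel, because $\{\rho_h<t\}$ is a countable union of the closed
sets $Z_n$. Redefining it as $0$ wherever it is infinite makes it real-valued and
preserves the identity.
\end{proof}

\section{Proof of Theorem~\ref{thm:budget}}
\label{sec:proof}

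Since $m>d^\ast$, \eqref{eq:cover} holds. Apply Lemma~\ref{lem:threshold} with
$\mcH=\{\sigma_jv_j,\sigma_jw_j:j\ge0\}$ and $\nu=(\mu+\mu')/2$, and fix a draw for which
its conclusion holds. The map $\phi$ is measurable and $1$-Lipschitz. Dividing by
$\sigma_j>0$ gives Borel functions $\alpha_j,\beta_j$ on $\RR^m$ with
\begin{equation*}
  v_j=\alpha_j\circ\phi\quad\mu\text{-a.e.},
  \qquad
  w_j=\beta_j\circ\phi\quad\mu'\text{-a.e.}
\end{equation*}

\emph{The singular values are unchanged.} Let $\eta$ and $\eta'$ be the laws of $\phi(X)$
and $\phi(X')$. Composition with $\phi$ preserves inner products, so $(\alpha_j)$ is
orthonormal in $L^2(\eta)$ and $(\beta_j)$ is orthonormal in $L^2(\eta')$. For
$g\in L^2(\eta)$ and $f\in L^2(\eta')$, apply \eqref{eq:svd} to $g\circ\phi$ and
$f\circ\phi$:
\begin{equation*}
  \inner{g}{T_\phi f}_\eta
  =\EE\big[g(\phi(X))\,f(\phi(X'))\big]
  =\sum_{j\ge0}\sigma_j\,\inner{g}{\alpha_j}_\eta\,\inner{f}{\beta_j}_{\eta'} .
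\end{equation*}
This is a singular value decomposition of $T_\phi$ with singular values $\sigma_j$. Hence
$\norm{T_\phi}_{\HS}^2=\sum_j\sigma_j^2=\norm{T}_{\HS}^2$.

\emph{The common value.} The last equality in \eqref{eq:main} is classical
\citep{lancaster1958structure}, and we include its proof. The orthogonal series
$r(x,x')=\sum_j\sigma_jv_j(x)w_j(x')$ converges in $L^2(\mu\otimes\mu')$. Taking indicator
functions in \eqref{eq:svd} shows that $r\,d(\mu\otimes\mu')$ agrees with the law of
$(X,X')$ on rectangles, and therefore on the product $\sigma$-algebra. Thus
$1+\chi^2(X;X')=\int r^2\,d(\mu\otimes\mu')=\sum_j\sigma_j^2$. \qed

\section{The Inequality Must Be Strict}
\label{sec:circle}

This example is not used in the proof. It adapts Example~3.5 of
\citet{baranski2020probabilistic}, which shows that no Lipschitz function from the unit
circle to $\RR$ is injective on a set of full Lebesgue measure.

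Let $\mu=\mu'$ be uniform on the circle, and let the joint density be
$r(\theta,\theta')=1+\cos(\theta-\theta')$. The nonconstant singular functions on either
side are $\sqrt2\cos\theta$ and $\sqrt2\sin\theta$, with singular value $1/2$. So $\dJ$ is
the chordal distance and $d^\ast=1$.

Suppose that a Lipschitz $\phi$ with $m=1$ satisfied \eqref{eq:main}. Let
$U:L^2(\eta)\to L^2(\mu)$ be the isometry $g\mapsto g\circ\phi$, where $\eta$ is the law
of $\phi(X)$. Then $T_\phi=U^\ast TU$, and
\begin{equation*}
  \sum_j\sigma_j^2=\norm{T_\phi}_{\HS}^2\le\norm{U^\ast T}_{\HS}^2
  =\sum_j\sigma_j^2\norm{U^\ast v_j}^2 .
\end{equation*}
This forces $\norm{U^\ast v_j}=1$, so each $v_j$ lies in the range of $U$. Both
$\cos\theta$ and $\sin\theta$ are then functions of $\phi(\theta)$ almost everywhere.
Hence $\phi$ is injective on a set of full measure, which contradicts the result just
quoted.

\end{document}
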